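# Uncomputable Lower Bound for Dimension Reduction in the Nuclear Norm at Polylogarithmic Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**— How large must matrices be if they are to represent the pairwise nuclear-norm distances of $n$ points within a given distortion? For diagonal matrices this is the dimension reduction problem in $\ell_1$, where size $O(n/\epsilon^2)$ suffices for distortion $1+\epsilon$. For general matrices, the known lower bounds are $n^{\Omega(1/D^2)}$ at distortion $D$, and $2^{\Omega(n)}$ at distortion polynomially close to $1$. We show that no computable function of $n$ bounds the required size, even at distortion $(\log n)^c$, where $c>0$ is an absolute constant. Only the value of $c$ can be improved, since distortion $O(\log n)$ is always achievable with matrices of size $O(\log n)$. We also show that no algorithm approximates the nuclear-norm distortion of an $n$-point metric within a factor $(\log n)^c$.

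The proofs rest on a Poincaré inequality for a recursively defined graph. They use two outside results, the theorem $\mathrm{MIP}^*=\mathrm{RE}$ and Kassabov's expanders on symmetric groups.

**Keywords**— dimension reduction, metric embedding, nuclear norm

## 1. INTRODUCTION

Let $S_1^d$ be the space of complex $d\times d$ matrices with the nuclear norm $\|A\|_1$, the sum of the singular values. Let $S_1$ be its infinite-dimensional version, the trace class. Given an $n$-point set $X\subset S_1$, we look for a map $f:X\to S_1^d$ with $d$ small. The map has *distortion* at most $D$ if, for some $\lambda>0$ and all $x,y\in X$,

$$\lambda\|x-y\|_1\le\|f(x)-f(y)\|_1\le D\lambda\|x-y\|_1 .$$

The nuclear norm is the noncommutative analogue of $\ell_1$. It is the standard distance between quantum states and the standard convex relaxation of rank.

In Euclidean space, $O((\log n)/\epsilon^2)$ dimensions give distortion $1+\epsilon$ [12]. In $\ell_1$, Brinkman and Charikar [5] showed that distortion $D$ may require $n^{\Omega(1/D^2)}$ dimensions. Andoni, Charikar, Neiman and Nguyen [2] showed that distortion $1+\epsilon$ may require $n^{1-O(1/\log(1/\epsilon))}$ dimensions; see also Regev [18]. On the other side, Newman and Rabinovich [17] showed that $O(n/\epsilon^2)$ dimensions always suffice.

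Much less is known about $S_1$. Harrow, Montanaro and Short [10] ruled out dimension reduction by quantum channels. Naor, Pisier and Schechtman [15] extended the bound $n^{\Omega(1/D^2)}$ to arbitrary maps into $S_1$, and even to the dimension of the linear span of the image. They left open whether every $m$-dimensional subspace of $S_1$ embeds with constant distortion into matrices of size $m^{O(1)}$. Regev and Vidick [19] found $n$ points that need matrices of size $2^{\Omega(n)}$ when the distortion is $1+n^{-C}$, for a constant $C$. They asked whether their result extends to larger distortion, and noted that no upper bound on the size was known at constant distortion.

We show that no computable upper bound exists, and that this persists when the distortion is a fixed power of $\log n$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every computable function $F:\mathbb N\to\mathbb N$ and every sufficiently large $n$, there is an $n$-point set $X\subset S_1$ such that any embedding of $X$ into $S_1^d$ with distortion at most $(\log n)^c$ has $d>F(n)$.*

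Applied to the linear span of $X$, the theorem answers the question of [15] in the negative. It concerns the size of the matrices: the linear span of $n$ points always has dimension at most $n$.

By Bourgain's theorem [3] and [12], every $n$-point metric embeds with distortion $O(\log n)$ into a Euclidean space of dimension $O(\log n)$. That space is isometric to a space of matrices with one nonzero row. So the required size falls from uncomputable to logarithmic between distortion $(\log n)^c$ and distortion $O(\log n)$. Our constant $c$ is small, and we do not determine the best exponent.

The same construction limits what algorithms can learn about the distortion.

**Theorem 2.** *With the same constant $c$, no algorithm, given an $n$-point metric with integer distances, distinguishes metrics that embed isometrically into $S_1$ from metrics that need distortion greater than $(\log n)^c$ in $S_1$.*

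### 1.1. Techniques

The lower bound of [2] starts from an edge and repeatedly replaces every edge by a cycle. It proves a Poincaré inequality that low-dimensional embeddings of this graph satisfy and a canonical embedding violates. We keep this plan, with a high-dimensional grid in place of the cycle.

The grid and the recursion have separate roles. On a grid, a Lipschitz map can be smoothed until it is nearly linear, as in the discretization theorem of Giladi, Naor and Schechtman [9]. In the recursion, most copies of the grid are traversed almost efficiently; this is coarse differentiation [8], as used by Lee and Raghavendra [14]. Efficient paths in $S_1$ have nearly positive semidefinite increments, a fact also exploited in [19]. An embedding therefore yields a nearly positive linear map. Positive linear maps give entangled strategies for two-player games, as in the conic formulations of [21]. Finally, $\mathrm{MIP}^*=\mathrm{RE}$ [11] supplies games whose good strategies need uncomputably large matrices. The use of such games for dimension reduction goes back to [19].

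The main difficulty is quantitative. The number of grid points is exponential in the dimension of the grid. To reach distortion $D=(\log n)^c$, that dimension must be $D^{O(1)}$, with an exponent that does not depend on the game. Repeating a game of size $g$ a total of $r$ times gives distortion $2^{\Omega(r)}$ in dimension $g^{r}$. Since $g$ must grow, this yields only $(\log n)^{o(1)}$.

We get around this by separating two kinds of constraints. *Tests* are paid for in every repetition. *Positivity constraints* are paid for only once, and the recursion enforces them to very high accuracy. Our main step replaces any game by a system with an absolute constant number of tests, and moves all of its complexity into positivity constraints. It places the questions in superposition, in the spirit of introspection [16], and certifies the superposition with an expander, in the spirit of [1], [6]. We then chain copies of the system one after another. The chaining resembles the entropy argument of [18] and entropy accumulation [7], and it uses the weighted Frobenius norm from quantum privacy amplification [20].

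### 1.2. Organization

Section 2 defines systems and states the results that we use. Section 3.1 derives Theorem 1 from two lemmas. The first, which bounds the number of tests, is proved in Section 3.2. The second, the Poincaré inequality, is proved in Sections 3.3–3.6. Section 4 proves Theorem 2.

## 2. PRELIMINARIES

Logarithms are to base $2$. We write $\|A\|_2$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $|u|_1,|u|_\infty$ for norms of integer vectors. Let $\operatorname{dist}(A)$ be the nuclear-norm distance from $A$ to the positive semidefinite cone. It is a convex function of $A$.

We often use that $\operatorname{Tr}AB\ge0$ for $A,B\succeq0$. In particular, $0\preceq A\preceq B$ implies $\|A\|_2\le\|B\|_2$. Also, $\pm\Delta\preceq N$ and $B\succeq0$ imply $|\operatorname{Tr}\Delta B|\le\operatorname{Tr}NB$.

**Claim 1.**

1. *For every square matrix $A$ and every $L>0$,*
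$$\operatorname{dist}(A)\le\|A\|_1/L+L(\|A\|_1-\operatorname{Re}\operatorname{Tr}A).$$
2. *For positive definite $\rho$, let $\|A\|_\rho=\|\rho^{-1/4}A\rho^{-1/4}\|_2$. Then $\|A\|_1\le\sqrt{\operatorname{Tr}\rho}\,\|A\|_\rho$. If $\pm A\preceq\rho$, then $\|A\|_\rho^2\le\|A\|_1$.*

*Proof:* Write $A=U|A|$ with $U$ unitary. By Cauchy–Schwarz,
$$\|A-|A|\|_1^2\le\|(U-I)|A|^{1/2}\|_2^2\,\|A\|_1=2(\|A\|_1-\operatorname{Re}\operatorname{Tr}A)\|A\|_1,$$
which implies (1). The first assertion of (2) is Hölder's inequality. For the second, $\|A\|_\rho^2=\operatorname{Tr}(A\cdot\rho^{-1/2}A\rho^{-1/2})$, and the second factor has operator norm at most $1$. ∎

For nonnegative weights $\alpha_{xy}$ on pairs from $[n]$ and a map $f:[n]\to S_1$, put $\alpha(f)=\sum\alpha_{xy}\|f(x)-f(y)\|_1$. We use the same notation for a metric on $[n]$. Suppose the *Poincaré inequality* $\beta(f)\le\alpha(f)$ holds for all $f:[n]\to S_1^d$, and let $h:[n]\to S_1$ satisfy $\beta(h)>0$. Then every embedding of the image of $h$ into $S_1^d$ has distortion at least $\beta(h)/\alpha(h)$. To see this, apply the inequality to the embedding composed with $h$.

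**Definition 1.** A *system* $\Sigma$ consists of a finite set $\mathcal P$ of rational vectors, called *effects*, a distinguished effect $\mathbf 1$, and a list of *tests* $z_1,\dots,z_K$. The tests are vectors such that all $(\mathbf 1\pm z_k)/2$ are effects. A *model of size $d$* is a real-linear map $S$ from the span of $\mathcal P$ to the Hermitian $d\times d$ matrices, with $S(p)\succeq0$ for every $p\in\mathcal P$.

Every model satisfies $\|S(z_k)\|_2\le\|S(\mathbf 1)\|_2$, because $\operatorname{Tr}S(\mathbf 1+z_k)S(\mathbf 1-z_k)\ge0$.

**Definition 2.** A system is *realizable* if it has a model $\pi$, of some finite size, with $\pi(\mathbf 1)=I$, $\pi(p)\preceq I$ for all effects, and $\pi(z_k)^2=I$ for all tests. It is *$(d,\gamma)$-sound* if every model of size $d$ satisfies
$$\frac1K\sum_{k=1}^K\|S(z_k)\|_2^2\le(1-\gamma)\|S(\mathbf 1)\|_2^2 .$$

For given $d$ and rational $\gamma$, soundness is a first-order statement about real numbers, so it is decidable.

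A *game* consists of two disjoint finite question sets, finite answer sets, a rational distribution on question pairs $(x,y)$, and a set of accepted answer pairs $(a,b)$ for each $(x,y)$. A *strategy* consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ and positive semidefinite matrices $A^x_a,B^y_b$ with $\sum_aA^x_a=\sum_bB^y_b=I$. On questions $(x,y)$ it answers $(a,b)$ with probability $\psi^*(A^x_a\otimes B^y_b)\psi$.

**Theorem 3** (Ji, Natarajan, Vidick, Wright and Yuen [11, Section 12])**.** *From a Turing machine $\mathcal M$ one can compute a game with the following properties.*

1. *If $\mathcal M$ halts, there are projections $P^x_a,P^y_b$ on a nonzero finite-dimensional space with $\sum_aP^x_a=\sum_bP^y_b=I$. For each $(x,y)$ of positive probability, $P^x_a$ commutes with $P^y_b$, and $P^x_aP^y_b=0$ unless $(a,b)$ is accepted.*
2. *If $\mathcal M$ does not halt, every strategy is accepted with probability at most $1/2$.*

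The projections in (1) come from the perfect projective, consistent and commuting strategy of [11], restricted to the support of its reduced state. See also [4, Theorem 1.1] and the discussion following it.

Kassabov [13] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs are expanders. Every permutation is a product of two involutions, so the generators may be taken to be involutions, where we allow the identity. Edge expansion is equivalent to an $\ell_1$ Poincaré inequality, and a function on pairs of distinct points lifts to a function on the group. This gives the following form of his theorem.

**Theorem 4** (Kassabov)**.** *There are absolute integer constants $K\ge4$ and $\eta$ such that every finite set with at least two elements has involutions $\sigma_1,\dots,\sigma_{K-3}$ with the following property. Every real function $\phi$ on ordered pairs of distinct elements, with mean $\bar\phi$, satisfies*
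$$\sum_{v\ne w}|\phi(v,w)-\bar\phi|\le\eta\sum_l\sum_{v\ne w}|\phi(\sigma_lv,\sigma_lw)-\phi(v,w)| .$$

Such involutions can be found by exhaustive search. From now on $K$ denotes this constant.

## 3. THE LOWER BOUND

### 3.1. Proof Overview

The first lemma turns a machine into a system whose number of tests does not depend on the machine.

**Lemma 2.** *There is an absolute rational constant $\gamma\in(0,1)$ for which the following holds. From a Turing machine $\mathcal M$ one can compute a system $\Sigma_{\mathcal M}$ with $K$ tests. If $\mathcal M$ halts, the system is realizable. If $\mathcal M$ does not halt, the system is $(d,\gamma)$-sound for every $d$.*

The second lemma turns a system into a Poincaré inequality. The number of effects influences only the threshold $n_0$, and not the exponent $c$.

**Lemma 3.** *There is an absolute constant $c>0$ for which the following holds. From a system $\Sigma$ with $K$ tests one can compute an integer $n_0(\Sigma)$. For each $n\ge n_0(\Sigma)$, one can also compute an integer $D\ge(\log n)^c$ and nonnegative rational weights $\alpha,\beta$ on pairs from $[n]$ such that:*

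1. *if $\Sigma$ is $(d,\gamma)$-sound, then $\beta(f)\le\alpha(f)$ for all $f:[n]\to S_1^d$;*
2. *if $\Sigma$ is realizable, then some $h:[n]\to S_1$ has an image of diameter at most $1$ and satisfies $\beta(h)=1$ and $\alpha(h)\le1/(4D)$.*

We first check that these lemmas give Theorem 1.

*Proof of Theorem 1:* By Kleene's recursion theorem, we may define a computable sequence of machines $\mathcal M_1,\mathcal M_2,\dots$ that have access to the descriptions of all machines in the sequence. Write $\Sigma_j=\Sigma_{\mathcal M_j}$ and
$$n_j=j+\sum_{i\le j}n_0(\Sigma_i),\qquad d_j=1+\max_{n\le n_{j+1}}F(n).$$
The machine $\mathcal M_j$ computes $d_j$ and decides whether $\Sigma_j$ is $(d_j,\gamma)$-sound. It halts if the answer is yes and loops forever otherwise.

If $\mathcal M_j$ looped, Lemma 2 would make $\Sigma_j$ sound in every size, and so $\mathcal M_j$ would halt. Hence it halts, and $\Sigma_j$ is both realizable and $(d_j,\gamma)$-sound.

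Given $n\ge n_1$, choose $j$ with $n_j\le n<n_{j+1}$ and apply Lemma 3 to $\Sigma_j$. The image of $h$ has at most $n$ points and needs distortion at least $4D>(\log n)^c$ in $S_1^{d_j}$. This space contains $S_1^d$ for every $d\le F(n)$. Add arbitrary points to obtain exactly $n$. ∎

### 3.2. A Bounded Number of Tests

This section proves Lemma 2. For a fixed model $S$ we write $\langle p,q\rangle=\operatorname{Tr}S(p)S(q)$. This is nonnegative when $p$ and $q$ are effects.

*From a game to a system.* Take the game of Theorem 3. Introduce symbols $\mathbf 1$, $p^x_a$ and $p^y_b$. For each $(x,y)$ of positive probability and each accepted $(a,b)$, introduce a symbol $p^{xy}_{ab}$. Work in the rational vector space spanned by these symbols, modulo the relations
$$\sum_ap^x_a=\sum_bp^y_b=\mathbf 1,\qquad\sum_bp^{xy}_{ab}=p^x_a,\qquad\sum_ap^{xy}_{ab}=p^y_b .$$
The effects are the symbols and all subset sums of each family $(p^y_b)_b$. Consider the random test $z=\sum_b\varsigma_bp^y_b$, where $y$ is a random question and the $\varsigma_b$ are independent uniform signs.

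If $\mathcal M$ halts, the projections of Theorem 3 give a realization, with $p^{xy}_{ab}\mapsto P^x_aP^y_b$.

Suppose $\mathcal M$ does not halt. Let $S$ be a model, and put $\omega=S(\mathbf 1)$. If $\omega=0$ there is nothing to prove, so normalize $\|\omega\|_2=1$. Every $S(p)$ lies between $0$ and $\omega$, so we may restrict to the support of $\omega$. Consider the strategy
$$\psi=\sum_{i,j}\omega_{ij}\,e_i\otimes e_j,\qquad A^x_a=\omega^{-1/2}S(p^x_a)\omega^{-1/2},\qquad B^y_b=\big(\omega^{-1/2}S(p^y_b)\omega^{-1/2}\big)^{\mathsf T}.$$
It answers $(a,b)$ with probability $\langle p^x_a,p^y_b\rangle$. Since $S(p^x_a)\succeq S(p^{xy}_{ab})$,
$$\frac12\ \ge\ \mathbb E_{x,y}\sum_{(a,b)\text{ accepted}}\langle p^{xy}_{ab},p^y_b\rangle=\mathbb E_y\sum_b\|S(p^y_b)\|_2^2=\mathbb E\|S(z)\|_2^2 .$$

List the tests with multiplicities proportional to their probabilities. Repeat this list cyclically until it has $N=4^q$ entries, where $q\ge1$ and $N$ is at least the original length. At least half of the entries lie in complete copies of the list. We obtain a system $\Sigma_0$ with effects $\mathcal P_0$ and tests $(z_v)$ indexed by $v\in\mathbb F_2^{2q}$. It is realizable if $\mathcal M$ halts, and otherwise it is $(d,1/4)$-sound for every $d$.

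*Reducing the number of tests.* The new system lives in the tensor product of the symmetric rational $N\times N$ matrices with the space of $\Sigma_0$. We abbreviate $A\otimes\mathbf 1$ to $A$, so the distinguished effect is $I$. Products such as $ApA$ act on the first factor.

Let $e_v$ denote the $v$-th diagonal matrix unit. We use the following symmetric involutions:

- the permutation matrices $\sigma_1,\dots,\sigma_{K-3}$ of Theorem 4;
- the diagonal matrix $\Gamma=\sum_v(-1)^{v_1}e_v$;
- the Hadamard matrix $H$, with entries $2^{-q}(-1)^{v\cdot w}$;
- the shifts $W_u=\sum_v(-1)^{u\cdot v}He_vH$, which satisfy $W_ue_vW_u=e_{v+u}$.

The $K$ tests are
$$\sigma_1,\dots,\sigma_{K-3},\qquad\Gamma,\qquad H,\qquad Z=\sum_ve_v\otimes z_v .$$

Put $\kappa_2=1/200$. Choose a rational $\kappa_1>0$ so small that $\zeta=4\kappa_1^4+32\eta K\kappa_1$ satisfies $\zeta+16\kappa_1\le2\kappa_2^4$. Put $\gamma=4\kappa_1^4/K$.

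By a *partition* we mean one of the two families $(e_v)_v$ and $((I+Z)/2,(I-Z)/2)$. Each sums to $I$. For $U\in\{\sigma_l,H,W_u\}$, write $\Pi_\pm=(I\pm U)/2$. The effects of $\Sigma_{\mathcal M}$ are:

- $I$, and $(I\pm z)/2$ for each test $z$;
- $e_v\otimes p$ for all $v$ and all $p\in\mathcal P_0$;
- $ApA$, where $p$ belongs to a partition and $A=s\Pi_++s'\Pi_-$, for each $U$ as above and all $s,s'\in\{0,\pm1,\pm\kappa_1,\pm\kappa_2\}$.

If $\pi$ realizes $\Sigma_0$, then $\mathrm{id}\otimes\pi$ realizes this system, since each $A$ has operator norm at most $1$.

For soundness, fix a model with $\|S(I)\|_2=1$. The next claim says that an involution whose norm is almost preserved acts as an approximate symmetry of the model. The error does not depend on the size of the partition.

**Claim 4.** *Let $U\in\{\sigma_l,H,W_u\}$, let $(p_a)$ be a partition, and let $\kappa\in\{\kappa_1,\kappa_2\}$. If $\|S(U)\|_2^2\ge1-4\kappa^4$, then*
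$$\sum_{a,b}\big|\langle Up_aU,Up_bU\rangle-\langle p_a,p_b\rangle\big|\le16\kappa .$$

*Proof:* Put
$$P_a=S(\Pi_+p_a\Pi_+),\qquad Q_a=S(\Pi_-p_a\Pi_-),\qquad O_a=S(p_a)-P_a-Q_a .$$
Then $S(Up_aU)=P_a+Q_a-O_a$. The effects $Ap_aA$ give $s^2P_a+ss'O_a+s'^2Q_a\succeq0$. Hence $P_a,Q_a\succeq0$, and
$$\pm O_a\preceq\kappa P_a+\kappa^{-1}Q_a,\qquad\pm O_a\preceq\kappa^{-1}P_a+\kappa Q_a .\tag{1}$$

Let $\omega_+=\sum_aP_a$ and $\omega_-=\sum_aQ_a$, so that $S(I)=\omega_++\omega_-$ and $S(U)=\omega_+-\omega_-$. Let $J_+$ project onto the nonnegative eigenspaces of $S(U)$, and put $J_-=I-J_+$ and $J=J_+-J_-$. For a matrix $B$, write $B^{++}=J_+BJ_+$, and similarly for the other three blocks.

With $\Theta=\omega_-^{++}+\omega_+^{--}\succeq0$, we have
$$S(I)^{++}+S(I)^{--}=|S(U)|+2\Theta .$$
The left side has Frobenius norm at most $1$. So $\|S(U)\|_2^2+4\|\Theta\|_2^2\le1$, which gives $\|\Theta\|_2\le\kappa^2$.

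Now consider
$$\Delta_a=S(Up_aU)-JS(p_a)J=2\big(P_a^{+-}+P_a^{-+}+Q_a^{+-}+Q_a^{-+}-O_a^{++}-O_a^{--}\big).$$
Positivity of $P_a$ and $Q_a$ gives
$$\pm(P_a^{+-}+P_a^{-+})\preceq\kappa P_a^{++}+\kappa^{-1}P_a^{--},\qquad\pm(Q_a^{+-}+Q_a^{-+})\preceq\kappa^{-1}Q_a^{++}+\kappa Q_a^{--}.$$
Bound $O_a^{++}$ by the first inequality in (1) and $O_a^{--}$ by the second. We obtain $\pm\Delta_a\preceq N_a$, where
$$N_a=4\kappa(P_a^{++}+Q_a^{--})+4\kappa^{-1}(P_a^{--}+Q_a^{++}).$$
Moreover, $\|\sum_aN_a\|_2\le4\kappa+4\kappa^{-1}\|\Theta\|_2\le8\kappa$.

Finally,
$$\langle Up_aU,Up_bU\rangle-\langle p_a,p_b\rangle=\operatorname{Tr}\big(\Delta_aS(Up_bU)\big)+\operatorname{Tr}\big(JS(p_a)J\,\Delta_b\big).$$
Its absolute value is at most the same expression with $N_a,N_b$ in place of $\Delta_a,\Delta_b$. Summing over $a,b$ gives at most $2\cdot8\kappa\,\|S(I)\|_2$. ∎

*Proof of Lemma 2:* It remains to prove soundness when $\mathcal M$ does not halt. Suppose a model violates it, and normalize $\|S(I)\|_2=1$. Then every test $z$ has $\|S(z)\|_2^2\ge1-K\gamma=1-4\kappa_1^4$.

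The numbers $\mu(v,w)=\langle e_v,e_w\rangle$ form a probability distribution on pairs. We first show that it is concentrated on the diagonal. By Claim 4, each $\sigma_l$ changes $\mu$ by at most $16\kappa_1$ in $\ell_1$. By Theorem 4, the off-diagonal part of $\mu$ is within $16\eta K\kappa_1$ in $\ell_1$ of a constant function with the same total mass. Since $\|S(\Gamma)\|_2^2=1-2\mu(v_1\ne w_1)$, the pairs with $v_1\ne w_1$ have mass at most $2\kappa_1^4$. They make up more than half of all off-diagonal pairs. Therefore
$$\mu(v\ne w)\le2(2\kappa_1^4+16\eta K\kappa_1)=\zeta .$$

By Claim 4 for $H$, the distribution $\langle He_vH,He_wH\rangle$ has off-diagonal mass at most $\zeta+16\kappa_1\le2\kappa_2^4$. Thus *every* shift satisfies $\|S(W_u)\|_2^2\ge1-4\kappa_2^4$. Applying Claim 4 to $W_u$ and the partition $(I\pm Z)/2$, we get
$$\|S(W_uZW_u)\|_2^2\ge1-4\kappa_1^4-16\kappa_2>0.9 .\tag{2}$$

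On the other hand, $W_uZW_u=\sum_ve_v\otimes z_{v+u}$. Each map $S_v(p)=S(e_v\otimes p)$ is a model of $\Sigma_0$. Writing each test as a difference of two effects that sum to $\mathbf 1$ shows that $|\langle e_v\otimes z_{v+u},e_w\otimes z_{w+u}\rangle|\le\mu(v,w)$. Averaging over $u$ and using the soundness of $\Sigma_0$,
$$\mathbb E_u\|S(W_uZW_u)\|_2^2\le\sum_v\mathbb E_u\|S_v(z_{v+u})\|_2^2+\zeta\le\frac34\sum_v\mu(v,v)+\zeta<0.8 .$$
This contradicts (2). ∎

### 3.3. Chaining the Tests

We now begin the proof of Lemma 3. Fix a system $\Sigma$ with $K$ tests and effects $\mathcal P$, and put $\theta=1-\gamma/4$.

For a family $Y=(Y_j)$ of $d\times d$ matrices and a vector $u$, write $Y(u)=\sum_ju_jY_j$. The *defect* of $Y$ with respect to a list $\mathcal U$ of vectors is
$$\operatorname{def}_{\mathcal U}(Y)=\sum_j\operatorname{dist}(Y_j)+\sum_{u\in\mathcal U}\|Y(u)\|_1 .$$

**Claim 5.** *One can compute an integer $C\geq1$ and a list $\mathcal U_0$ of $|\mathcal P|$ vectors in $\mathbb Z^{\mathcal P}$ with the following properties. Every model has defect zero. For every family $(Y_p)_{p\in\mathcal P}$, there is a model $S$ of the same size with $\|S(p)-Y_p\|_1\le C\operatorname{def}_{\mathcal U_0}(Y)$ for all $p$.*

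*Proof:* Models of size $1$ form a rational polyhedral cone in $\mathbb R^{\mathcal P}$. Let $\Pi$ be the orthogonal projection onto its span. Let $\mathcal U_0$ consist of the rows of $I-\Pi$, multiplied by a common denominator.

A family of positive semidefinite matrices is a model exactly when $Y(u)=0$ for all $u\in\mathcal U_0$. In one direction, $p\mapsto\xi^*S(p)\xi$ is a model of size $1$ for every vector $\xi$. In the other, $\mathcal U_0$ spans all linear relations among the effects.

Compute a rational model $y$ of size $1$ with $y_p\ge1$ for every $p$ that does not vanish identically on the cone. Given $Y$ of defect $\epsilon$, let $Y'=\Pi Y$. Then $\sum_p\|Y'_p-Y_p\|_1\le\epsilon$ and $\sum_p\operatorname{dist}(Y'_p)\le\epsilon$. Let $Y''_p$ be the Hermitian part of $Y'_p$. Both $Y'_p-Y''_p$ and the negative part of $Y''_p$ have nuclear norm at most $\operatorname{dist}(Y'_p)$.

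Let $B\succeq0$ be the sum of these negative parts. Then $S(p)=Y''_p+y_pB$ is a model, and any integer $C\ge2+\max_py_p$ works. ∎

*The chain of length $r$.* A *letter* is a pair $a=(k,b)\in[K]\times\{\pm1\}$, and it has the effect $q_a=(\mathbf 1+bz_k)/2$. Let $\mathcal I$ be the set of pairs $(w,p)$, where $w$ is a word of length at most $r$ and $p\in\mathcal P$. Put $o=(\emptyset,\mathbf 1)$ and $m=|\mathcal I|\le(2K)^{r+1}|\mathcal P|$. From now on $e_j$ denotes a unit vector of $\mathbb Z^{\mathcal I}$.

The list $\mathcal U$ of *relations* contains a copy of $\mathcal U_0$ on the coordinates $(w,\cdot)$ for each word $w$. It also contains $e_{(wa,\mathbf 1)}-e_{(w,q_a)}$ for each nonempty word $wa$ of length at most $r$.

A random *probe* $\chi\in\{0,\pm1\}^{\mathcal I}$ is drawn as follows. Choose $k\in[K]^r$ uniformly, and choose independent uniform signs $\varsigma_b$ for $b\in\{\pm1\}^r$. Set
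$$\chi=\sum_b\varsigma_b\,e_{((k_1,b_1)\cdots(k_r,b_r),\,\mathbf 1)} .$$

Put $M=(4K)^r$. We assume that $r$ exceeds a threshold, computable from $\Sigma$, beyond which
$$M\ge100,\qquad C(2^r+6m+r^24^r)\le M,\qquad|u|_1\le M\ \text{ for all }u\in\mathcal U .$$
Then $m$, $|\mathcal U|$ and $|\chi|_1$ are at most $M$. Also $1/M\le\theta^r$. The base of $M$ is an absolute constant, and this is where Lemma 2 matters.

**Lemma 6.** *If $\Sigma$ is $(d,\gamma)$-sound, then every family $(Y_j)_{j\in\mathcal I}$ of $d\times d$ matrices satisfies*
$$\mathbb E_\chi\|Y(\chi)\|_1\le2\theta^r\|Y_o\|_1+M\operatorname{def}_{\mathcal U}(Y).$$

*Proof:* Let $\epsilon=\operatorname{def}_{\mathcal U}(Y)$. For each word $w$, Claim 5 gives a model $S_w$ with $\|S_w(p)-Y_{(w,p)}\|_1\le C\epsilon$. The mismatches $\Delta_{wa}=S_{wa}(\mathbf 1)-S_w(q_a)$ then have nuclear norm at most $3C\epsilon$. For $\epsilon'>0$, put
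$$\rho=S_\emptyset(\mathbf 1)+\sum_{w\ne\emptyset}|\Delta_w|+\frac{\epsilon'}dI,\qquad s=\operatorname{Tr}\rho\le\|Y_o\|_1+3Cm\epsilon+\epsilon' .$$
By Claim 1, $\|\Delta_w\|_\rho^2\le3C\epsilon$ and $\|S_\emptyset(\mathbf 1)\|_\rho^2\le s$.

The map $\rho^{-1/4}S_w(\cdot)\rho^{-1/4}$ is again a model of size $d$. Soundness and the parallelogram law give
$$\frac1K\sum_a\|S_w(q_a)\|_\rho^2\le\Big(1-\frac\gamma2\Big)\|S_w(\mathbf 1)\|_\rho^2\le\theta^2\|S_w(\mathbf 1)\|_\rho^2 .$$
Let $x_i^2=K^{-i}\sum_{|w|=i}\|S_w(\mathbf 1)\|_\rho^2$. Then $x_0\le\sqrt s$, and the triangle inequality gives $x_{i+1}\le\theta x_i+\sqrt{3C2^r\epsilon}$. Hence $x_r\le\theta^r\sqrt s+r\sqrt{3C2^r\epsilon}$.

Replacing each $Y_{(w,\mathbf 1)}$ in $Y(\chi)$ by $S_w(\mathbf 1)$ changes it by at most $2^rC\epsilon$. Because the signs are independent, the resulting matrix has mean square $\rho$-norm exactly $x_r^2$. By Claim 1 and the arithmetic–geometric mean inequality,
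$$\mathbb E\|Y(\chi)\|_1\le2^rC\epsilon+\sqrt s\,x_r\le2^rC\epsilon+2\theta^rs+\theta^{-r}r^22^rC\epsilon .$$
Use $\theta\ge1/2$ and the choice of $r$, and let $\epsilon'\to0$. ∎

### 3.4. Simple Case: One Grid

Put $L=M^6$, $R=M^8$ and $T=8M^9$. For $i=0,1,2$, let
$$Q_i=\{iR,\dots,T-1-iR\}^{\mathcal I}.$$
Then $|Q_2|/|Q_0|=(1-1/(2M))^m\ge1/2$. Consequently, for $\phi\ge0$,
$$\mathbb E_{x\in Q_i}\phi(x+v)\le2\,\mathbb E_{x\in Q_{i'}}\phi(x)\qquad\text{whenever }Q_i+v\subseteq Q_{i'}.\tag{3}$$

The directed graph $G_1$ has two terminals $\bot,\top$ and the grid vertices $\{0,\dots,T\}^{\mathcal I}$. Its edges are $(x,x+e_j)$ for $x\in Q_0$ and $j\in\mathcal I$, together with $(\bot,x)$ and $(x,\top)$ for every grid vertex $x$. Its *random path* is $\bot\to x\to x+e_j\to\top$, with $x\in Q_0$ and $j\in\mathcal I$ uniform.

Let $g:V(G_1)\to S_1^d$, and write $\partial_jg(x)=g(x+e_j)-g(x)$. Let $\xi$ be uniform in $\{0,\dots,L-1\}^{\mathcal I}$. Define
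$$
\begin{aligned}
A&=\frac1R\,\mathbb E_{x\in Q_2,\,\chi}\|g(x+R\chi)-g(x)\|_1,\\
\ell_j&=\mathbb E_{x\in Q_0}\|\partial_jg(x)\|_1,\qquad\ell=\sum_j\ell_j,\\
\nu&=\sum_{u\in\mathcal U}\mathbb E_{x\in Q_1,\,\xi}\|g(x+\xi+u)-g(x+\xi)\|_1,\\
B&=8\theta^r\ell_o+24M^{-2}\ell+2M\nu .
\end{aligned}
$$
Both $A$ and $B$ are nonnegative rational combinations of distances. The pairs in $A$ play the role of the antipodal pairs of [2]. Let $\delta\ge0$ be the *excess*: the expected length of the image of the random path, minus $\|g(\top)-g(\bot)\|_1$.

**Lemma 7.** *If $\Sigma$ is $(d,\gamma)$-sound, then every $g:V(G_1)\to S_1^d$ satisfies*
$$A\le B+4M^8\delta .\tag{4}$$

*Proof:* Multiplying $g$ by a unitary changes no distances. We may therefore assume that $g(\top)-g(\bot)\succeq0$. Define
$$\bar g(x)=\mathbb E_\xi\,g(x+\xi),\qquad Y^x_j=\bar g(x+e_j)-\bar g(x)=\mathbb E_\xi\,\partial_jg(x+\xi).$$
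We show that the family $Y^x$ has small defect on average over $x\in Q_1$.

*Positivity.* Sum the nonnegative quantity $\|X\|_1-\operatorname{Re}\operatorname{Tr}X$ over the three increments $X$ of a path. The traces telescope, so the result is the length of the path minus $\|g(\top)-g(\bot)\|_1$. Keeping only the middle increment gives
$$\sum_j\mathbb E_{x\in Q_0}\big(\|\partial_jg(x)\|_1-\operatorname{Re}\operatorname{Tr}\partial_jg(x)\big)\le m\delta .$$
By Claim 1, convexity and (3),
$$\mathbb E_{x\in Q_1}\sum_j\operatorname{dist}(Y^x_j)\le2\ell/L+2LM\delta .\tag{5}$$

*Linearity.* Shifting the averaging box by $e_i$ changes only its two extreme faces. So $Y^{x+e_i}_j-Y^x_j$ is $1/L$ times a difference of two averages of $\partial_jg$. By (3), its expected norm is at most $4\ell/L$ when $x$ is a uniform point of $Q_1$ translated by a fixed vector of $\ell_1$ norm at most $M$. Here we use $M+L\le R$.

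Let $u$ be an integer vector with $|u|_1\le M$, and follow a shortest lattice path from $x$ to $x+u$. It has at most $M$ steps. Each step changes $\bar g$ by $\pm Y^{x+v}_j$ for some $j$ and some $v$ with $|v|_1\le M$. Hence
$$\mathbb E_{x\in Q_1}\|\bar g(x+u)-\bar g(x)-Y^x(u)\|_1\le4M^2\ell/L .\tag{6}$$
Apply this to the at most $M$ relations and add (5). This gives
$$\mathbb E_{x\in Q_1}\operatorname{def}_{\mathcal U}(Y^x)\le6M^3\ell/L+2LM\delta+\nu .$$

*Probes.* By (3), $\mathbb E_{x\in Q_1}\|Y^x_o\|_1\le2\ell_o$. Apply Lemma 6 to each $Y^x$, and then (6) to each probe:
$$\mathbb E_{x\in Q_1,\,\chi}\|\bar g(x+\chi)-\bar g(x)\|_1\le4\theta^r\ell_o+10M^4\ell/L+2LM^2\delta+M\nu .\tag{7}$$

Now let $x$ be uniform in $Q_2$. Split the move from $x$ to $x+R\chi$ into $R$ steps of $\chi$. Each step starts in $Q_1$. By (3), applied for each fixed $\chi$, each step changes $\bar g$ by at most twice the right side of (7) in expectation.

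At either endpoint, $\mathbb E\|\bar g-g\|_1\le2L\ell$. This follows from (3), because adding $\xi$ takes fewer than $L$ steps in each direction. Therefore
$$A\le8\theta^r\ell_o+\big(20M^4/L+4L/R\big)\ell+4LM^2\delta+2M\nu ,$$
which is (4). ∎

### 3.5. Recursive Grid Graph

The excess in (4) may be large for a single grid. The recursion makes it small on average.

Let $G_0$ be the single edge $(\bot,\top)$. Obtain $G_i$ from $G_{i-1}$ by replacing each edge $(a,b)$ with a fresh copy of $G_1$, identifying $\bot$ with $a$ and $\top$ with $b$. We call these the *copies of level $i$*, and $(a,b)$ the *parent* of its copy. A random path of $G_i$ is obtained from one of $G_{i-1}$ by replacing each edge with a random path of its copy. The *weight* of a copy of level $i$ is the probability that the random path of $G_{i-1}$ uses its parent.

Take $t=M^{10}T=8M^{19}$ levels. For $f:V(G_t)\to S_1^d$, let $A_i$ and $B_i$ be the weighted sums of $A$ and $B$ over the copies of level $i$. Let $E_i$ be the expected length of the image of the random path of $G_i$.

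**Lemma 8.** *If $\Sigma$ is $(d,\gamma)$-sound, then every $f:V(G_t)\to S_1^d$ satisfies the Poincaré inequality*
$$\sum_{i=1}^tA_i\le\sum_{i=1}^tB_i+4M^8E_t .\tag{8}$$

*Proof:* The weighted sum of the excesses of the copies of level $i$ is $E_i-E_{i-1}$. Sum (4) over all copies with their weights. The excesses add up to $E_t-E_0\le E_t$. ∎

Every vertex of $G_t$ lies on an edge, so $|V(G_t)|\le2\big((m+2)(T+1)^m\big)^t$. Since $M\ge100$, this gives
$$\log|V(G_t)|\le M^{22}.\tag{9}$$

### 3.6. Canonical $S_1$ Embedding of the Recursive Grid Graph

It remains to violate (8) when $\Sigma$ has a realization $\pi$. In this section we divide the nuclear norm by the size of the matrix, which only rescales distances. The normalized norm is multiplicative under tensor products, and unitary matrices have norm $1$.

For a word $w=a_1\cdots a_i$, define
$$P_{(w,p)}=\pi(q_{a_1})\otimes\cdots\otimes\pi(q_{a_i})\otimes\pi(p)\otimes I^{\otimes(r-i)} .$$
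Then $0\preceq P_j\preceq I$ for all $j\in\mathcal I$, and $P_o=I$. Every relation $u\in\mathcal U$ has $P(u)=0$. For every probe, $P(\chi)$ is a signed sum of mutually orthogonal projections that add up to $I$, so it is unitary.

Put $\lambda=1/(MT)$, and embed $G_1$ by
$$h_1(\bot)=0,\qquad h_1(\top)=I,\qquad h_1(x)=\lambda P(x).$$
All these matrices lie between $0$ and $I$, and every edge has a positive semidefinite increment. Hence every path from $\bot$ to $\top$ has length $1$. Furthermore,
$$A=\ell_o=\lambda,\qquad\ell\le M\lambda,\qquad\nu=0 .$$

Define $h_i$ on $G_i$ inductively. On old vertices, let $h_i=h_{i-1}\otimes I$. For a vertex $x$ of the copy with parent $(a,b)$, let
$$h_i(x)=h_{i-1}(a)\otimes I+\big(h_{i-1}(b)-h_{i-1}(a)\big)\otimes h_1(x).$$

**Claim 9.** *The image of $h_t$ has diameter at most $1$. Under $h_t$, the left side of (8) equals $M^9$, and the right side is at most $36\theta^rM^9$.*

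*Proof:* By induction, all edge increments are positive semidefinite and all points lie between $0$ and $I$. This bounds the diameter and shows that $E_i=1$ for all $i$.

Distances within a copy are those of $h_1$, multiplied by the length of the parent. The weighted sum of the lengths of the parents at level $i$ is $E_{i-1}=1$. Hence $A_i=\lambda$ and $B_i\le\lambda(8\theta^r+24/M)$.

Since $t\lambda=M^9$, the left side of (8) is $M^9$. The right side is at most $M^9(8\theta^r+28/M)\le36\theta^rM^9$. ∎

*Proof of Lemma 3:* Given $n$, let $r$ be the largest integer with $(4K)^{22r}\le\log n$. By (9), we may identify $V(G_t)$ with a subset of $[n]$. Let $\beta$ and $\alpha$ be the coefficients on the left and right of (8), divided by $M^9$. Put $D=\lfloor\theta^{-r}/144\rfloor$.

Lemma 8 gives the first assertion. Claim 9 gives the second, with $h=h_t$ extended by $0$ to the remaining points.

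Fix a rational $c$ with
$$0<c<\frac{\log(1/\theta)}{22\log(4K)} .$$
It depends only on the absolute constants $K$ and $\gamma$. For all $n$ beyond a threshold $n_0(\Sigma)$ computable from $\Sigma$, the integer $r$ meets the requirements of Section 3.3 and $D\ge(\log n)^c$. ∎

This completes the proof of Theorem 1.

## 4. APPROXIMATING THE DISTORTION IS UNDECIDABLE

The weights in Lemma 3 are computed from the system alone, without knowledge of a realization. This allows us to deduce Theorem 2.

*Proof of Theorem 2:* Given a machine $\mathcal M$, compute $\Sigma_{\mathcal M}$, an integer $n\ge\max(2,n_0(\Sigma_{\mathcal M}))$, and the data $D,\alpha,\beta$ of Lemma 3. Choose a positive integer
$$\Lambda\ge4D(3n+1)\sum_{x,y}\alpha_{xy}.$$
List all metrics $\varrho$ on $[n]$ with integer distances at most $\Lambda+3n$ that satisfy $\beta(\varrho)>0$ and $\beta(\varrho)\ge2D\alpha(\varrho)$. The list is finite and computable.

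Suppose $\mathcal M$ does not halt. Then $\beta(f)\le\alpha(f)$ holds in every $S_1^d$. It therefore holds in $S_1$, where finite matrices are dense. So every metric on the list needs distortion at least $2D>(\log n)^c$ in $S_1$.

Suppose $\mathcal M$ halts, and let $h$ be the map from Lemma 3. For $x\ne y$, put
$$\varrho(x,y)=\big\lceil\Lambda\|h(x)-h(y)\|_1\big\rceil+3n .$$
We claim that $\varrho$ is a metric that embeds isometrically into $S_1$.

The remainders $\varrho'(x,y)=\varrho(x,y)-\Lambda\|h(x)-h(y)\|_1$ lie in $[3n,3n+1]$. Thus $\varrho'(x,y)^2=9n^2(1+\epsilon_{xy})$ with $0\le\epsilon_{xy}\le1/n$. For real numbers $a_x$ with sum zero,
$$\sum_{x\ne y}a_xa_y(1+\epsilon_{xy})\le-\sum_xa_x^2+\frac1n\Big(\sum_x|a_x|\Big)^2\le0 .$$
By Schoenberg's criterion, $\varrho'$ is a Euclidean metric, so it embeds isometrically into $S_1$. The block-diagonal sum of this embedding with $\Lambda h$ is an isometric embedding of $\varrho$.

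Moreover, $\beta(\varrho)\ge\Lambda$ and
$$\alpha(\varrho)\le\frac{\Lambda}{4D}+(3n+1)\sum_{x,y}\alpha_{xy}\le\frac{\Lambda}{2D}.$$
So $\varrho$ is on the list.

An algorithm as in the theorem would therefore reject every metric on the list exactly when $\mathcal M$ does not halt. Running it on the list, in parallel with $\mathcal M$ itself, would decide the halting problem. ∎
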